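\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumptionA}{A1}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\C{\mathbf{C}}
\def\bH{\mathbf{H}}
\def\I{\mathbf{I}}
\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}
\def\bR{\mathbf{R}}
\def\V{\mathbf{V}}
\def\X{\mathbf{X}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bg{\mathbf{g}}
\def\bs{\mathbf{s}}
\def\param{\boldsymbol{\theta}}
\def\bDelta{\boldsymbol{\Delta}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bPi{\boldsymbol{\Pi}}
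\def\bzeta{\boldsymbol{\zeta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\deff}{d_{\mathrm{eff}}}

\title[Optimal deterministic Hessian overestimation]{Optimal Deterministic Hessian Overestimation\\ from Few Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Newton-type methods that overestimate the Hessian need an upper bound on a matrix that they cannot afford to read. We determine how tight such a bound can be. For every $d\times d$ positive semidefinite matrix $\A$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and every $k$, a deterministic algorithm reads $O(dk)$ entries and returns a Nystr\"om approximation $\hat\A$ on $O(k)$ columns and a number $\rho$ such that
\[
\hat\A\preceq\A\preceq\hat\A+\rho\I,\qquad \rho\le \frac1k\sum_{j>k}\sigma_j .
\]
It takes $O(dk^2)$ operations in exact arithmetic, using Strassen's multiplication. The sampling methods known to reach this accuracy are randomized, may fail, and read more entries by a factor $\log k$. For every prescribed upper envelope of the spectrum, our bound is optimal among algorithms whose overestimate is always valid, up to constant factors in $k$ and in the error. In particular, a positive semidefinite matrix with entries bounded by one can be approximated deterministically to spectral error $\eps d$ from $O(d/\eps)$ entries, improving on $O(d/\eps^2)$. For convex objectives with Lipschitz Hessian, we obtain a deterministic Regularized Overestimated Newton method whose first-order term is smaller by a factor $k$, at the same order of cost per iteration. The absolute constants are large, and the results are theoretical.
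\end{abstract}

\maketitle

\section{Introduction}

Consider minimizing a smooth convex function $f:\R^d\to\R$ when only a small part of each Hessian can be evaluated. For this setting Duan and Lyu \cite{DL} proposed \textit{Regularized Overestimated Newton} (RON),
\begin{align}\label{eq:RON}
\param_{n+1}=\param_n-(\hat\B_n+\lambda_n\I)^{-1}\nabla f(\param_n),\qquad
\hat\B_n\succeq\nabla^2f(\param_n),\qquad \lambda_n=\sqrt{L_H\|\nabla f(\param_n)\|},
\end{align}
where $L_H$ is a Lipschitz constant of the Hessian. The analysis needs the semidefinite inequality in \eqref{eq:RON} to hold with probability one. After an initial phase, the iteration bound is proportional to the error $\|\hat\B_n-\nabla^2f(\param_n)\|_2$. The method therefore rests on a question in linear algebra.
\begin{quote}
\textit{Having read $O(dk)$ entries of a positive semidefinite (PSD) matrix $\A\in\R^{d\times d}$, how tight an upper bound on $\A$ can one guarantee?}
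\end{quote}

Write $T_k(\A)$ for the sum of all but the $k$ largest eigenvalues of $\A$. In \cite{DL}, randomly pivoted Cholesky (RPC) \cite{CETW} selects $k$ columns and forms a Nystr\"om approximation $\hat\A\preceq\A$. The overestimate is $\hat\A+\tr(\A-\hat\A)\I$. It is always valid, but its error equals $\tr(\A-\hat\A)\ge T_k(\A)$, since the residual is singular. On the other hand, $O(k\log k)$ suitably sampled columns give $\|\A-\hat\A\|_2\le T_k(\A)/k$ with high probability \cite{MM,Epperly}. This is $k$ times smaller, but the entries that were read do not show whether it has happened.

The obstacle is that a valid bound must cover every PSD matrix consistent with what was read. Columns alone cannot do this well. After seeing the diagonal and $k$ columns of the identity, one cannot exclude that the remaining block consists entirely of ones.

We show that the smaller error can be guaranteed, without randomness and without the logarithm. Our algorithm reads many small principal submatrices before it reads any column. From each one it discards a quarter of the indices and reweights the others, and it records a bound on what was lost. These local bounds add up to a global one.

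\subsection{Contribution}

We call an algorithm \textit{certified} if, on every PSD input $\A$, its output $\hat\B$ satisfies $\hat\B\succeq\A$ with probability one. Operation counts are in exact arithmetic and use Strassen's algorithm (see Section \ref{sec:notation}).

\begin{description}[style=unboxed,leftmargin=0.4cm]
\item[$\bullet$] (\textit{Deterministic overestimation}) With $O(dk)$ entries and $O(dk^2)$ operations we compute a Nystr\"om approximation on $O(k)$ columns and a certified error bound $\rho\le T_k(\A)/k$ (Thm.~\ref{thm:main}). To our knowledge, this is the first deterministic algorithm that gives such a guarantee for all PSD matrices without reading the whole matrix. It also removes a logarithm from the randomized bounds for spectral approximation and kernel ridge regression (Cor.~\ref{cor:target}).

\item[$\bullet$] (\textit{Optimality}) Fix any upper bounds $\Lambda_1\ge\dots\ge\Lambda_d$ on the eigenvalues. Every certified algorithm that reads $dk$ entries has error $\Omega(k^{-1}\sum_{j>Ck}\Lambda_j)$ on some matrix that obeys these bounds, where $C$ is an absolute constant (Thm.~\ref{thm:lower}).

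\item[$\bullet$] (\textit{Low-rank approximation}) We compute $(1+\eps)$-optimal rank-$k$ approximations of PSD matrices in the Schatten $p$-norm deterministically from $O(d^{2-1/p}k^{1/p}/\eps)$ entries. In the trace norm this is $O(dk/\eps)$. For $p>1$, fixed $\eps$ and large $d/k$, the bound is optimal among algorithms that never fail (Thm.~\ref{thm:schatten}).

\item[$\bullet$] (\textit{Regularized Newton}) For convex $f$ with Lipschitz Hessian and an initial sublevel set within distance $D$ of the minimizers, RON becomes deterministic. The term of order $\bar TD^2/\eps$ in its iteration bound becomes $\bar TD^2/(k\eps)$, where $\bar T$ bounds $T_k(\nabla^2 f)$ on that set (Thm.~\ref{thm:RON}).
\end{description}

\subsection{Related works}
${}$

\noindent\textbf{Randomized Nystr\"om approximation.}
Let $\deff(t)=\tr(\A(\A+t\I)^{-1})$. Recursive ridge leverage sampling \cite{MM} reaches spectral error $t$ from $O(d\,\deff(t)\log\deff(t))$ entries with constant probability. A related sampler based on merging appears in \cite{CLV}. Epperly \cite[Thm.~1.4]{Epperly} recently proved such a bound for RPC and showed that RPC needs the logarithm. For kernel ridge regression, Fern\'andez, Woodruff and Yasuda \cite{FWY} proved a lower bound that matches \cite{MM} up to this logarithm. In the Frobenius norm, $\tilde O(dk/\eps)$ randomly chosen entries suffice for a relative-error approximation \cite{MW,BCW}.

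\noindent\textbf{Deterministic approximation.}
The closest work is by Bhattacharjee, Dexter, Musco, Ray, Sachdeva and Woodruff \cite{BDMRSW}. For PSD matrices with entries bounded by one, they obtain spectral error $\eps d$ by reading the $O(d/\eps^2)$ entries indexed by an expander. They reduce this to $\tilde O(d/\eps)$ for entries in $\{-1,0,1\}$ and leave the general case open. Corollary \ref{cor:target} settles it. Frequent Directions \cite{GLPW} and deterministic column selection \cite{CEMMP} have errors governed by $T_k$, but they operate on an explicit factor of $\A$.

\noindent\textbf{Sparsification and merge-and-reduce.}
Our proof builds on several known ideas. The barrier method is due to Batson, Spielman and Srivastava \cite{BSS}. Its stable-rank form and its use for preserving projection costs are in \cite{CNW,CEMMP}, and the ridge parameter $T_k/k$ is used in \cite{CMM}. Sparsification by partial coloring is developed in \cite{RR,LWZ}. Higher powers of the resolvent, which allow the barrier to move rarely, come from \cite{ALO,LS}. Merge-and-reduce with a varying accuracy schedule is classical in derandomization \cite{CM}, and deterministic merge-and-reduce is used for streaming linear algebra in \cite{BDMMUWZ}. What we add is that the whole reduction can be run on principal submatrices, with errors charged to the global spectral tail and with no logarithmic loss. We also give a signing step that takes cubic time, where a direct barrier implementation takes quartic time.

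\noindent\textbf{Inexact Newton methods.}
RON extends Mishchenko's regularized Newton method \cite{Mishchenko}, whose counting argument we use in Section \ref{sec:RON}. Spectral preconditioning \cite{DSJ} and the accelerated scheme of \cite{CLLLZ} also have rates that depend on a bound for the Hessian error. Our subject is how to produce that bound from entries.

\begin{table}[h!]
\caption{Spectral error against the number of entries read, up to constants.}
\centering
\scriptsize
\begin{tabular}{|c|c|c|c|c|}
\hline
\textit{Method} & \textit{Entries} & \textit{Error} & \textit{Certified} & \textit{Deterministic}\\
\hline
RPC with trace bound \cite{DL} & $dk$ & at least $T_k$ & yes & no\\
\hline
Ridge leverage sampling \cite{MM} & $dk\log k$ & $T_k/k$ & no & no\\
\hline
RPC \cite{Epperly} & $dk\log k$ & $T_k/k$ & no & no\\
\hline
Expander sampling \cite{BDMRSW} & $dk$ & $d\max_i\A_{ii}/\sqrt k$ & yes & yes\\
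\hline
\textbf{Thinning} (Thm.~\ref{thm:main}) & $dk$ & $T_k/k$ & yes & yes\\
\hline
\end{tabular}
\end{table}

\subsection{Notation}\label{sec:notation}
The eigenvalues of a PSD matrix $\A$ are $\sigma_1(\A)\ge\sigma_2(\A)\ge\cdots$, padded with zeros, and $\llbracket\A\rrbracket_k$ is a truncation of its eigendecomposition to the top $k$ terms. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_{(p)}$ for the Schatten $p$-norm, and $\|\cdot\|$ for the Euclidean norm. Projections are orthogonal, and $\bP^\perp=\I-\bP$. By Ky Fan's principle,
\begin{align}\label{eq:kyfan}
T_k(\A)=\sum_{j>k}\sigma_j(\A)=\min\{\tr(\bP^\perp\A):\bP\text{ a projection of rank }k\}.
\end{align}
An algorithm may choose each entry after seeing the previous ones. We count exact real operations, including roots, and charge $O(b^3)$ for a symmetric $b\times b$ eigendecomposition. Products and positive definite inverses of size $b$ cost $O(b^{\log_27})$ \cite{Strassen}. Constants in $O(\cdot)$ are absolute.

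\subsection{Organization}
Section \ref{sec:overview} describes the algorithm and Section \ref{sec:main} states the results. The upper and lower bounds for overestimation are proved in Sections \ref{sec:upper} and \ref{sec:lower}. Sections \ref{sec:schatten} and \ref{sec:RON} treat low-rank approximation and RON. Section \ref{sec:detail} gives pseudocode.

\section{Overestimation by recursive thinning}\label{sec:overview}

Write $\A=\V^\top\V$, where $\V$ has columns $\bv_1,\dots,\bv_d\in\R^d$. These vectors appear only in the analysis. The matrix $\C=\sum_i\bv_i\bv_i^\top$ has the same eigenvalues as $\A$. For a set $S$ of indices, let $\bP_S$ project onto the span of $\{\bv_i:i\in S\}$. The Nystr\"om approximation on $S$ is
\[
\A\langle S\rangle=\A_{:,S}\A_{S,S}^{\dagger}\A_{S,:}=\V^\top\bP_S\V .
\]
Thus $\A\langle S\rangle\preceq\A$ and $\|\A-\A\langle S\rangle\|_2=\|\bP_S^\perp\C\bP_S^\perp\|_2$. Consequently, for any weights $w_i\ge0$,
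\begin{align}\label{eq:certificate}
\C\preceq2\sum_{i\in S}w_i\bv_i\bv_i^\top+\rho\I\quad\Longrightarrow\quad\A\preceq\A\langle S\rangle+\rho\I .
\end{align}
An inequality like the one on the left can be established one group of vectors at a time, and it involves only inner products within the group. The inequalities for different groups can then be added without knowing any inner product between groups.

Fix $K=2\cdot10^5$ and an integer $M$ with $28K(2/M)^{5/12}\le1/10$. Start with $S_0=\{1,\dots,d\}$, all weights equal to one, and $\rho=0$. While $n_j:=|S_j|>Mk$, perform \textit{level $j$} with the parameters
\begin{align}\label{eq:schedule}
b_j=\min\{n_j,\ Mk(j+1)^3\},\qquad\eps_j=2K(2k/b_j)^{5/12}.
\end{align}
Split $S_j$ into blocks with sizes in $[b_j,2b_j)$. For each block, read its principal submatrix, and let $\tau$ be $T_k/k$ evaluated on the Gram matrix of its weighted vectors $\sqrt{w_i}\bv_i$. Multiply each weight by $0$, $1$ or $2$ as in Lemma \ref{lem:block}, and add $2\eps_j\tau$ to $\rho$. The indices that keep a positive weight form $S_{j+1}$. When the loop ends, read the columns in the last set $S$ and return $\A\langle S\rangle$ and $\rho$.

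Each level removes at least a quarter of the indices. The blocks grow fast enough to make the errors $\eps_j$ summable, and slowly enough that the total cost has the order of the first level.

\section{Main results}\label{sec:main}

\begin{theorem}[Deterministic overestimation]\label{thm:main}
Let $\A\in\R^{d\times d}$ be PSD and $1\le k\le d$. Recursive thinning reads $O(dk)$ entries of $\A$ and performs $O(dk^2)$ operations. It returns a set $S$ with $|S|\le Mk$, a factor $\mathbf F$ with at most $|S|$ columns such that $\mathbf F\mathbf F^\top=\A\langle S\rangle$, and a number $\rho\ge0$. They satisfy
\[
\A\langle S\rangle\preceq\A\preceq\A\langle S\rangle+\rho\I,\qquad\rho\le\frac{T_k(\A)}{k}.
\]
\end{theorem}

With classical matrix multiplication the operation count is $O(dk^{13/6})$, and the number of entries is unchanged. Since $\rho$ is computed, the algorithm can search for the rank it needs.

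\begin{corollary}[Prescribed accuracy]\label{cor:target}
Let $\A$ be PSD and $0<\eps\le1$. Each of the following can be done deterministically.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=0.9cm]
\item Given $t>0$, find $S$ with $\|\A-\A\langle S\rangle\|_2\le t$ and $|S|=O(1+\deff(t))$, reading $O(d(1+\deff(t)))$ entries. No bound on $\deff(t)$ need be known.
\item If all entries of $\A$ lie in $[-1,1]$, find $S$ with $\|\A-\A\langle S\rangle\|_2\le\eps d$, reading $O(d/\eps)$ entries.
\item Given $t>0$ and $\by$, compute $(\A+t\I)^{-1}\by$ to relative Euclidean error $\eps$, reading $O(d(1+\deff(t)/\eps))$ entries.
\end{enumerate}
\end{corollary}

Part (iii) matches the lower bound $\Omega(d\,\deff(t)/\eps)$ of \cite{FWY} in its range of validity. That bound holds even for algorithms that may fail. For certified algorithms we prove optimality separately for each spectral profile.

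\begin{theorem}[Optimality for every spectral envelope]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k\ge1$ be an integer and $\Lambda_1\ge\dots\ge\Lambda_d\ge0$. For every certified algorithm, possibly randomized, that reads at most $dk$ entries, there is a PSD matrix $\A$ with $\sigma_j(\A)\le\Lambda_j$ for all $j$ on which, with probability at least $1/2$,
\[
\|\hat\B-\A\|_2\ge\frac ck\sum_{j>1600k}\Lambda_j .
\]
\end{theorem}

The output $\hat\B$ here may be any symmetric matrix. The overestimate $\A\langle S\rangle+\rho\I$ from Theorem \ref{thm:main} has error at most $k^{-1}\sum_{j>k}\Lambda_j$ on the same class. For example, if $\Lambda_j=j^{-\alpha}$ with fixed $\alpha>1$, the optimal error from $dk$ entries has order $k^{-\alpha}$ for large $k$ and $d/k$. The trace bound gives order at least $k^{1-\alpha}$. Theorem \ref{thm:lower} makes no claim about algorithms that are allowed to return an invalid bound.

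\begin{theorem}[Relative-error low-rank approximation]\label{thm:schatten}
Let $1\le p\le\infty$, $1\le k\le d$ and $0<\eps\le1$. A deterministic algorithm reads $O(d^{2-1/p}k^{1/p}/\eps)$ entries of a PSD matrix $\A$ and returns $\X$ of rank at most $k$ with
\begin{align}\label{eq:relative}
\|\A-\X\|_{(p)}\le(1+\eps)\|\A-\llbracket\A\rrbracket_k\|_{(p)} .
\end{align}
Conversely, suppose $(d/k)^{1-1/p}\ge56$. Any algorithm that satisfies \eqref{eq:relative} with probability one on every PSD input must read at least $d^{2-1/p}k^{1/p}/224$ entries of the identity matrix.
\end{theorem}

In the Frobenius norm, for fixed $\eps$ and $d\ge56^2k$, the deterministic complexity is therefore $\Theta(d^{3/2}\sqrt k)$. With a small failure probability it is $\tilde O(dk)$ \cite{BCW}.

We now return to RON.

\begin{assumptionA}[Smooth objective]
The function $f:\R^d\to\R$ is convex, its Hessian is $L_H$-Lipschitz on $\R^d$ with $L_H>0$, and its set $\mathcal S$ of minimizers is nonempty. With $\mathcal L=\{\param:f(\param)\le f(\param_0)\}$, the following quantities are finite:
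\[
D=\sup_{\param\in\mathcal L}\dist(\param,\mathcal S),\qquad\bar T=\sup_{\param\in\mathcal L}T_k(\nabla^2f(\param)).
\]
\end{assumptionA}

\begin{theorem}[Deterministic RON]\label{thm:RON}
Assume \textup{A1}. Run \eqref{eq:RON} with $\hat\B_n$ equal to the overestimate that Theorem \ref{thm:main} gives for $\nabla^2f(\param_n)$. Each iteration uses one gradient, $O(dk)$ Hessian entries and $O(dk^2)$ further operations. Put $\Delta_0=f(\param_0)-\min f$ and $G_0=\|\nabla f(\param_0)\|$, and let $0<\eps\le\Delta_0/2$. The optimality gap is at most $\eps$ after
\[
O\bigg(\sqrt{\frac{L_HD^3}{\eps}}+\frac{\bar TD^2}{k\eps}+\log\frac{DG_0}{\eps}\bigg)
\]
iterations. If also $f-\min f\ge\frac\mu2\dist(\cdot,\mathcal S)^2$ on $\mathcal L$ for some $\mu>0$, the number of iterations is
\[
O\bigg(\Big(\frac{L_H^2\Delta_0}{\mu^3}\Big)^{1/4}+\Big(1+\frac{\bar T}{k\mu}\Big)\log\frac{2G_0^2}{\mu\eps}\bigg).
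\]
\end{theorem}

The corresponding bounds in \cite{DL} are stated in terms of the overestimation error, which is at least $\bar T$ for their rank-$k$ implementation. Here that parameter is replaced by $\bar T/k$.

\section{Accuracy and cost of thinning}\label{sec:upper}

We first find signs for half of a given family of rank-one matrices so that their signed sum is small. The next estimate controls one step of that procedure.

\begin{lemma}[Rank-one update]\label{lem:update}
Let $\bR$ be positive definite, $s\in\{-1,1\}$ and $a_p=\bu^\top\bR^p\bu$. If $a_1\le1/2$, then $\bR^{-1}-s\bu\bu^\top$ is positive definite, and its inverse $\tilde\bR$ satisfies
\[
|\tr\tilde\bR^p-\tr\bR^p-sp\,a_{p+1}|\le600\,a_1a_{p+1}\qquad(1\le p\le7).
\]
\end{lemma}
\begin{proof}
Positivity follows from $a_1<1$. By the Sherman--Morrison formula, $\tilde\bR=\bR+c\,\by\by^\top$ with $\by=\bR\bu$ and $c=s/(1-sa_1)$. Note that $|c|\le2$ and $|c-s|\le2a_1$.

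Expand $\tilde\bR^p$ into $2^p$ words. A word with $l\ge1$ factors $c\,\by\by^\top$ has trace $c^l\prod_{h=1}^la_{i_h+1}$, where the $i_h$ are positive integers with sum $p$. H\"older's inequality gives $a_{i+1}\le a_1^{1-i/p}a_{p+1}^{i/p}$, so the product is at most $a_1^{l-1}a_{p+1}$. The words with $l=1$ contribute $pc\,a_{p+1}$. Every word with $l\ge2$ contributes at most $4a_1a_{p+1}$ in absolute value. Finally, $2p+2^{p+2}\le600$.
\end{proof}

\begin{lemma}[Partial signing]\label{lem:sign}
Let $\bu_1,\dots,\bu_b\in\R^n$ with $n\le2b$. Suppose $\bSigma=\sum_i\bu_i\bu_i^\top$ satisfies $\bSigma\preceq\I$ and $\tr\bSigma\le r$, where $r\ge1$ and $\eta:=(r/b)^{5/12}\le1/K$. In $O(b^3/\eta)$ operations one can deterministically find $x\in\{-1,0,1\}^b$ with at least $b/4$ coordinates equal to $-1$ and
\[
\Big\|\sum_ix_i\bu_i\bu_i^\top\Big\|_2\le K\eta .
\]
\end{lemma}
\begin{proof}
We may assume $\bSigma\ne0$. We keep a signed sum $\X$ and a barrier $z>\|\X\|_2$, starting from $\X=0$ and $z=\eta$. Define
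\[
\bR_\pm=(z\I\mp\X)^{-1},\qquad\Phi_p=\tr\bR_+^p+\tr\bR_-^p,\qquad m_p(i)=\bu_i^\top(\bR_+^p+\bR_-^p)\bu_i .
\]
Let $\beta=(8b)^{1/6}/\eta$. Initially $\Phi_6=2n\eta^{-6}\le\beta^6/2$. We will keep $\Phi_6\le\beta^6$ throughout, which implies $\|\bR_\pm\|_2\le\beta$ and $\Phi_{p+1}\le\beta\Phi_p$.

\textbf{One step.} We sign $\lceil b/2\rceil$ indices, one at a time, so at least $b/2$ indices are unsigned before each step. Since $\bSigma\preceq\I$, we have $\sum_im_7(i)\le\Phi_7$ and $\sum_im_8(i)\le\beta\Phi_7$. H\"older's inequality for Schatten norms gives
\[
\sum_im_1(i)\le2\|\bSigma\|_{(6/5)}\,\beta\le2r^{5/6}\beta=2\sqrt2\,b\eta\le3b\eta .
\]
Choose an unsigned index $i$ that minimizes
\begin{align}\label{eq:score}
\sum_{p\in\{1,7,8\}}\frac{m_p(i)}{\sum_{i'=1}^bm_p(i')}.
\end{align}
These scores sum to $3$ over all indices, so the chosen score is at most $6/b$. Hence
\[
m_1(i)\le18\eta\le\tfrac12,\qquad m_7(i)\le6\Phi_7/b,\qquad m_8(i)\le6\beta\Phi_7/b .
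\]
Pick $x_i=\pm1$ with $x_i\,\bu_i^\top(\bR_+^7-\bR_-^7)\bu_i\le0$, and add $x_i\bu_i\bu_i^\top$ to $\X$. Apply Lemma \ref{lem:update} to $\bR_+$ with $s=x_i$ and to $\bR_-$ with $s=-x_i$. The inequality $z>\|\X\|_2$ is preserved, and the first-order change of $\Phi_6$ is nonpositive. With $K_1=10^5$ and $K_2=2000$, the new potentials satisfy
\begin{align}
\tilde\Phi_6-\Phi_6&\le600\,m_1(i)m_7(i)\le K_1\eta\,\Phi_7/b,\label{eq:phi6}\\
|\tilde\Phi_7-\Phi_7|&\le(7+600\,m_1(i))\,m_8(i)\le K_2\beta\,\Phi_7/b.\label{eq:phi7}
\end{align}

\textbf{One phase.} Put $\ell=\lfloor b/(4K_2\beta)\rfloor$ and $\delta=K_1\ell\eta/b$. Since $r\ge1$, we have $b/\beta\ge b^{5/12}/\sqrt2\ge K/\sqrt2$, so $\ell\ge1$. Also $\ell\le b/4$ and $\delta\beta\le K_1\eta/(4K_2)\le1/20$. A phase consists of $\ell$ steps, or fewer for the last phase, followed by the update $z\leftarrow z+\delta$.

Suppose $\Phi_6\le\beta^6/2$ at the start of a phase. By \eqref{eq:phi6} and induction over its steps, $\Phi_6$ grows by at most $\delta\beta^7\le\beta^6/20$. Thus $\Phi_6\le\beta^6$ holds during the phase.

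Let $\Psi$ be the value of $\Phi_7$ just before $z$ is updated. By \eqref{eq:phi7}, each step multiplies $\Phi_7$ by at least $1-1/(4\ell)$. All earlier values of $\Phi_7$ in the phase are therefore at most $\frac43\Psi$. By \eqref{eq:phi6}, the steps increase $\Phi_6$ by at most $\frac43\delta\Psi$ in total. The update of $z$ changes each eigenvalue $y\le\beta$ of $\bR_\pm$ to $y/(1+\delta y)$, and
\[
y^6-\frac{y^6}{(1+\delta y)^6}\ge\frac{6\delta y^7}{(1+\delta y)^7}\ge4\delta y^7 .
\]
So it decreases $\Phi_6$ by at least $4\delta\Psi$. The next phase again starts with $\Phi_6\le\beta^6/2$.

\textbf{Output.} There are at most $b/\ell$ phases. At the end, $\|\X\|_2<z\le(1+K_1)\eta\le K\eta$. Replacing $x$ by $-x$ if necessary makes at least $b/4$ coordinates equal to $-1$.

\textbf{Cost.} We store $\bR_\pm$ and the numbers $\bu_i^\top\bR_\pm^p\bu_i$ for $p\in\{1,7,8\}$. A step changes each resolvent from $\bR$ to $\tilde\bR=\bR+c\,\by\by^\top$, and
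\[
\tilde\bR^p-\bR^p=c\sum_{h=0}^{p-1}(\tilde\bR^h\by)(\bR^{p-1-h}\by)^\top .
\]
All stored quantities can thus be updated with $O(1)$ matrix-vector products, in $O(b^2)$ operations. At the start of each of the $O(\beta)$ phases we recompute them with $O(1)$ matrix products and inversions. The total is $O(b^3+b^{\log_27+1/6}/\eta)$, and $\log_27+1/6<3$.
\end{proof}

With classical multiplication the last bound is $O(b^{19/6}/\eta)$. This accounts for the exponent $13/6$ mentioned after Theorem \ref{thm:main}.

The next lemma thins one block. Its first conclusion provides the certificate. Its second prevents the spectral tail from growing between levels. That conclusion must hold for every projection, because a block does not know the leading eigenspace of the whole matrix.

\begin{lemma}[Thinning a block]\label{lem:block}
Let $\by_1,\dots,\by_b\in\R^d$, and put $\mathbf Y=\sum_i\by_i\by_i^\top$ and $\tau=T_k(\mathbf Y)/k$. Suppose $\eps:=2K(2k/b)^{5/12}\le1$. From the Gram matrix of these vectors, in $O(b^3(b/k)^{5/12})$ operations, one can compute $\tau$ and a vector $x\in\{-1,0,1\}^b$ with at least $b/4$ coordinates equal to $-1$, such that $\bDelta=\sum_ix_i\by_i\by_i^\top$ satisfies
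\begin{align}
&-\eps(\mathbf Y+\tau\I)\preceq\bDelta\preceq\eps(\mathbf Y+\tau\I),\label{eq:spectral}\\
&\tr(\bP^\perp\bDelta)\le5\eps\tr(\bP^\perp\mathbf Y)\quad\text{for every projection $\bP$ of rank $k$}.\label{eq:tail}
\end{align}
\end{lemma}
\begin{proof}
Write the Gram matrix as $\mathbf O\operatorname{diag}(s_1,\dots,s_b)\mathbf O^\top$, with $\mathbf O$ orthogonal and $s_1\ge\dots\ge s_b$. In a suitable orthonormal eigenbasis of the range of $\mathbf Y$, the vector $\by_i$ has coordinates $\sqrt{s_j}\,\mathbf O_{ij}$, where $j$ ranges over the indices with $s_j>0$. Let $\bQ$ project onto $k$ leading eigenvectors of $\mathbf Y$. Define
\begin{align}\label{eq:whiten}
\mathbf h_i=\Big(\sqrt{\tfrac{s_j}{s_j+\tau}}\,\mathbf O_{ij}\Big)_{j:\,s_j>0},\qquad
t_i^2=\frac{\|\bQ^\perp\by_i\|^2}{k\tau}=\frac1{k\tau}\sum_{j>k}s_j\mathbf O_{ij}^2,\qquad
\bu_i=\frac{(\mathbf h_i,t_i)}{\sqrt2},
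\end{align}
with $t_i=0$ if $\tau=0$.

The matrix $\sum_i\mathbf h_i\mathbf h_i^\top$ is diagonal with entries $s_j/(s_j+\tau)\le1$. Its first $k$ entries sum to at most $k$, and so do the others, by the choice of $\tau$. Also $\sum_it_i^2\le1$. The norm of a PSD block matrix is at most the sum of the norms of its diagonal blocks. Hence $\sum_i\bu_i\bu_i^\top\preceq\I$, and its trace is at most $2k$.

Apply Lemma \ref{lem:sign} with $r=2k$. The two diagonal blocks of the signed sum give $\|\sum_ix_i\mathbf h_i\mathbf h_i^\top\|_2\le\eps$ and $|\sum_ix_it_i^2|\le\eps$. The first inequality is \eqref{eq:spectral} on the range of $\mathbf Y$, and $\bDelta$ vanishes on its orthogonal complement. The second says that $|\tr(\bQ^\perp\bDelta)|\le\eps k\tau$.

Given $\bP$, let $\bPi$ project onto the sum of the ranges of $\bP$ and $\bQ$. Then
\[
\bP^\perp=\bQ^\perp+(\bPi-\bP)-(\bPi-\bQ).
\]
The last two matrices are projections of rank at most $k$, dominated by $\bP^\perp$ and $\bQ^\perp$ respectively. Using \eqref{eq:spectral} on each of them, we get
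\[
\tr(\bP^\perp\bDelta)\le\eps k\tau+\eps\big(\tr(\bP^\perp\mathbf Y)+k\tau\big)+2\eps k\tau .
\]
By \eqref{eq:kyfan}, $k\tau\le\tr(\bP^\perp\mathbf Y)$, and \eqref{eq:tail} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
In each block we apply Lemma \ref{lem:block} to $\by_i=\sqrt{w_i}\bv_i$ and replace $w_i$ by $(1+x_i)w_i$. The lemma applies, with error at most $\eps_j$, because the block has at least $b_j\ge Mk$ elements. Thus $n_{j+1}\le\frac34n_j$.

Let $J$ be the number of levels. For $j<J$ we have $n_j>(4/3)^{J-1-j}Mk$. By \eqref{eq:schedule},
\begin{align}\label{eq:sum_eps}
\sum_{j<J}\eps_j\le2K\Big(\frac2M\Big)^{5/12}\Big(\sum_{j\ge1}j^{-5/4}+\sum_{i\ge0}(3/4)^{5i/12}\Big)\le28K\Big(\frac2M\Big)^{5/12}\le\frac1{10}.
\end{align}

\textbf{Validity of the bound.} Let $\C_j=\sum_{i\in S_j}w_i\bv_i\bv_i^\top$, with the weights at the start of level $j$, so that $\C_0=\C$. Let $\tau_j$ be the sum of $\tau$ over the blocks of level $j$. Adding \eqref{eq:spectral} over these blocks gives
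\[
\C_{j+1}\succeq(1-\eps_j)\C_j-\eps_j\tau_j\I .
\]
Iterating this and using \eqref{eq:sum_eps}, we obtain
\[
\C_J\succeq\prod_{j<J}(1-\eps_j)\,\C-\sum_{j<J}\eps_j\tau_j\I\succeq\frac12\C-\frac\rho2\I,
\qquad\text{where}\quad\rho=2\sum_{j<J}\eps_j\tau_j .
\]
By \eqref{eq:certificate}, $\A\preceq\A\langle S_J\rangle+\rho\I$.

\textbf{Size of the bound.} Let $\bP$ project onto $k$ leading eigenvectors of $\C$. Adding \eqref{eq:tail} over the blocks gives $\tr(\bP^\perp\C_{j+1})\le(1+5\eps_j)\tr(\bP^\perp\C_j)$. Hence $\tr(\bP^\perp\C_j)\le e^{1/2}T_k(\A)$ at every level. Applying \eqref{eq:kyfan} to each block with this same $\bP$ shows that $k\tau_j\le\tr(\bP^\perp\C_j)$. Therefore
\[
\rho\le2\cdot\frac1{10}\cdot e^{1/2}\,\frac{T_k(\A)}k\le\frac{T_k(\A)}k .
\]

\textbf{Cost.} Level $j$ reads at most $2n_jb_j\le2Mdk(3/4)^j(j+1)^3$ entries. It performs
\[
O\big(n_jb_j^2(b_j/k)^{5/12}\big)=O\big(dk^2(3/4)^j(j+1)^8\big)
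\]
operations. Both bounds are summable over $j$. Finally we read at most $Mk$ columns and compute $\mathbf F$ by Cholesky elimination on them, skipping zero pivots. This takes $O(dk^2)$ operations.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:target}}]
For (i), run the algorithm with $k=1,2,4,\dots$, capped at $d$, until $\rho\le t$. We have $\sum_j\min\{\sigma_j(\A)/t,1\}\le2\deff(t)$. If $k\ge2\deff(t)$, this forces $\sigma_{k+1}(\A)<t$, and then $T_k(\A)\le kt$. So the search stops with $k\le\max\{1,4\deff(t)\}$, and the last run dominates the cost.

For (ii), take $k=\min\{d,\lceil1/\eps\rceil\}$ and use $\tr\A\le d$.

For (iii), apply (i) with accuracy $\eps t$, noting that $\deff(\eps t)\le\deff(t)/\eps$. Put $\hat\A=\A\langle S\rangle$ and $\mathbf x=(\A+t\I)^{-1}\by$. Then
\[
(\hat\A+t\I)^{-1}\by-\mathbf x=(\hat\A+t\I)^{-1}(\A-\hat\A)\mathbf x,
\]
and the right side has norm at most $\eps\|\mathbf x\|$.
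\end{proof}

\section{Lower bound for certified algorithms}\label{sec:lower}

The off-diagonal entries read by an algorithm are the edges of a graph on $\{1,\dots,d\}$, which we call the \textit{query graph}. If no two indices in a set are adjacent, the parts of their vectors that were not measured can be turned in a common direction.

\begin{lemma}[A large completion]\label{lem:completion}
Let $\A$ be the Gram matrix of $\bv_1,\dots,\bv_d$, and let $I$ be an independent set of size $s\ge1$ in a graph on the indices. Suppose that for each $i\in I$ the squared distance from $\bv_i$ to the span of the vectors of its neighbors is at least $\gamma$. Then there is a PSD matrix $\A'$ that agrees with $\A$ on the diagonal and on all edges, and such that $\A'-\A$ has an eigenvalue at least $(s-1)\gamma$.
\end{lemma}
\begin{proof}
For $i\in I$, let $\bz_i$ be the component of $\bv_i$ orthogonal to the vectors of its neighbors. Enlarge the space by a new unit vector $\mathbf e$ orthogonal to all the $\bv_i$. For signs $\xi_i$, put
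\[
\bv_i'=\bv_i-\bz_i+\xi_i\|\bz_i\|\mathbf e\quad(i\in I),\qquad\bv_i'=\bv_i\quad(i\notin I).
\]
Norms are unchanged. So are the inner products along edges, because neighbors of indices in $I$ lie outside $I$.

Let $\A'$ be the new Gram matrix, and let $\mathbf x$ have coordinates $\xi_i/\sqrt s$ on $I$ and zero elsewhere. Then
\[
\mathbf x^\top(\A'-\A)\mathbf x=\frac1s\sum_{\substack{i,i'\in I\\ i\ne i'}}\Big[\xi_i\xi_{i'}\big(\langle\bv_i-\bz_i,\bv_{i'}-\bz_{i'}\rangle-\A_{ii'}\big)+\|\bz_i\|\|\bz_{i'}\|\Big].
\]
The average over all choices of signs is at least $(s-1)\gamma$, so some choice attains this bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Put $T=\sum_{j>1600k}\Lambda_j$. We may assume $T>0$, so $d>1600k$.

\textbf{The random matrix.} Let $m_g=800k\cdot2^g$ and $\nu_g=\Lambda_{2m_g}$, for those $g\ge0$ with $2m_g\le d$. Then $\sum_gm_g\le d$. Comparing $\nu_g$ with the $\Lambda_j$ for $2m_g<j\le4m_g$ gives $\sum_gm_g\nu_g\ge T/2$.

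Let $\bzeta_{i,g}$ be independent and uniform on the sphere of radius $\sqrt{m_g}$ in $\R^{m_g}$. The $d$ concatenated vectors $(\bzeta_{i,g})_g$ are independent, centered, isotropic, and sub-Gaussian with an absolute constant. The matrix $\mathbf Z$ with these columns therefore satisfies $\|\mathbf Z\|_2^2\le C_0d$ with probability at least $0.99$, for an absolute $C_0$ \cite[Thms.~3.4.6 and 4.6.1]{Vershynin}. Let $\A$ be the Gram matrix of
\[
\bv_i=\Big(\sqrt{\nu_g/(C_0d)}\;\bzeta_{i,g}\Big)_g .
\]
List each $\nu_g$ with multiplicity $m_g$, in order. The $j$th number in the list is at most $\Lambda_j$. Hence $\sigma_j(\A)\le\Lambda_j$ for all $j$ whenever $\|\mathbf Z\|_2^2\le C_0d$. Every diagonal entry of $\A$ equals the constant
\[
a=\frac1{C_0d}\sum_gm_g\nu_g\ge\frac T{2C_0d}.
\]

\textbf{What the queries reveal about one vector.} Fix $i$. Condition on the random seed of the algorithm and on all $\bzeta_{i',g}$ with $i'\ne i$. The run now depends on $\bv_i$ only through the off-diagonal entries in row $i$. Consider the first $8k$ neighbors of $i$ in the query graph, or all of them if there are fewer. When such a neighbor $i'$ appears, reveal $\langle\bzeta_{i,g},\bzeta_{i',g}\rangle$ for every $g$. These numbers determine $\A_{ii'}$, and the numbers revealed so far determine the next neighbor.

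Let $L_g$ be the span of the $\bzeta_{i',g}$ over the neighbors so far. By induction and rotation invariance, conditionally on what has been revealed, the components of the $\bzeta_{i,g}$ in $L_g^\perp$ are independent and uniform on centered spheres. A new neighbor adds at most one direction to $L_g$. The expected squared coordinate of $\bzeta_{i,g}$ along that direction is at most $m_g/(m_g-8k)\le2$. In the end, the projection of $\bzeta_{i,g}$ onto $L_g$ has expected squared norm at most $16k\le m_g/50$.

Thus the projection of $\bv_i$ onto $\bigoplus_gL_g$ has expected squared norm at most $a/50$. Call $i$ \textit{exposed} if this squared norm exceeds $a/2$. By Markov's inequality, $i$ is exposed with probability at most $1/25$.

\textbf{The completion.} By Markov's inequality again, at most $d/4$ indices are exposed with probability at least $0.84$. The query graph has at most $dk$ edges, so at most $d/4$ indices have degree above $8k$. On this event, at least $d/2$ indices are unexposed and have degree at most $8k$. Greedy coloring finds an independent set among them of size $s\ge d/(18k)\ge2$. Lemma \ref{lem:completion} applies with $\gamma=a/2$. It gives a PSD matrix $\A'$ that agrees with every entry read, and such that $\A'-\A$ has an eigenvalue at least
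\[
\frac{(s-1)a}2\ge\frac{T}{144\,C_0k}.
\]

For a fixed $\A$, only finitely many matrices $\A'$ arise from this construction. Almost surely in its seed, the algorithm is correct on all of them. Its runs on $\A$ and on the relevant $\A'$ coincide, so $\hat\B\succeq\A'$. This gives $\|\hat\B-\A\|_2\ge T/(144C_0k)$.

The error bound and the spectral envelope hold together with probability at least $0.83$ over $\A$ and the seed. Averaging yields a fixed $\A$ as claimed.
\end{proof}

\section{Low-rank approximation}\label{sec:schatten}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:schatten}}]
\textbf{Upper bound.} Apply Theorem \ref{thm:main} with the rank parameter
\[
m=\min\big\{d,\ \lceil d^{1-1/p}k^{1/p}/\eps\rceil\big\}\ge k .
\]
Put $\hat\A=\A\langle S\rangle$ and $\X=\llbracket\hat\A\rrbracket_k$, and define $e_j=\sigma_j(\A-\X)-\sigma_{j+k}(\A)$. Weyl's inequalities give $e_j\ge0$ and
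\[
\sigma_j(\A-\X)\le\sigma_j(\hat\A-\X)+\rho\le\sigma_{j+k}(\A)+\rho,
\]
so $e_j\le\rho$. Moreover, $\sum_je_j=\sum_{j\le k}(\sigma_j(\A)-\sigma_j(\hat\A))\le k\rho$. The vector $(e_j)$ therefore has $\ell_p$ norm at most $k^{1/p}\rho$, and
\[
\|\A-\X\|_{(p)}\le\|\A-\llbracket\A\rrbracket_k\|_{(p)}+k^{1/p}\rho .
\]
If $m=d$, then $\rho=0$. Otherwise $\rho\le T_k(\A)/m\le d^{1-1/p}\|\A-\llbracket\A\rrbracket_k\|_{(p)}/m$ by H\"older's inequality. In both cases \eqref{eq:relative} follows.

\textbf{Lower bound.} We hide blocks of ones in the identity, as in \cite{MW,BDMRSW}. Let $s=\lceil5(d/k)^{1/p}\rceil+1\le7(d/k)^{1/p}$. The hypothesis gives $ks\le d/8$. Suppose that, with positive probability, the algorithm reads at most $d^2/(32s)$ entries of $\I$. On this event at least $d/2$ indices have degree at most $d/(8s)$ in the query graph. Any collection of at least $d/4$ such indices contains an independent set of size $s$. We can therefore extract $k$ disjoint independent sets of size $s$.

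Let $\A'$ be the identity with the principal block on each of these sets replaced by ones. It is PSD and agrees with all entries read. As in Section \ref{sec:lower}, the output is almost surely valid for both $\I$ and $\A'$. Both matrices have optimal rank-$k$ error at most $d^{1/p}$. Since $\eps\le1$, the triangle inequality gives $\|\A'-\I\|_{(p)}\le4d^{1/p}$. But $\A'-\I$ has $k$ eigenvalues equal to $s-1$, so its norm is at least $5d^{1/p}$, a contradiction. Finally, $d^2/(32s)\ge d^{2-1/p}k^{1/p}/224$.
\end{proof}

\section{Convergence of deterministic RON}\label{sec:RON}

The one-step estimates below are those of \cite{DL,Mishchenko}. We include them to keep the proof self-contained.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:RON}}]
The cost per iteration follows from Theorem \ref{thm:main} and the Woodbury identity.

Consider a step $\bs$ from a point $\param\in\mathcal L$ with gradient $\bg\ne0$ and Hessian $\bH$. Drop the index $n$, let $\bg_+$ be the next gradient, and put $\gamma=\rho+\lambda$. The overestimate satisfies $\bH\preceq\hat\B\preceq\bH+\rho\I$ and $\hat\B\succeq\rho\I$. Hence $\|\bs\|\le\|\bg\|/\gamma\le\lambda/L_H$. Since $\bg=-(\hat\B+\lambda\I)\bs$, Taylor's theorem gives
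\begin{align*}
f(\param)-f(\param+\bs)&\ge\bs^\top(\hat\B+\lambda\I)\bs-\tfrac12\bs^\top\hat\B\bs-\tfrac\lambda6\|\bs\|^2\ge\tfrac\gamma2\|\bs\|^2,\\
\|\bg_+\|&\le\|(\hat\B-\bH+\lambda\I)\bs\|+\tfrac\lambda2\|\bs\|\le\tfrac32\gamma\|\bs\|\le\tfrac32\|\bg\| .
\end{align*}
The iterates therefore stay in $\mathcal L$, where $\rho\le\bar T/k$. Call a step \textit{steady} if $\|\bg_+\|\ge\|\bg\|/3$. A steady step decreases $f$ by at least
\[
\frac2{81}\cdot\frac{\|\bg\|^2}{\bar T/k+\sqrt{L_H\|\bg\|}},
\]
which is increasing in $\|\bg\|$.

If the optimality gap exceeds $\Delta$, convexity gives $\|\bg\|\ge G(\Delta):=\Delta/D$. Under quadratic growth we may take $G(\Delta)=\sqrt{\mu\Delta/2}$ instead. The number of steady steps that start with a gap in $(\Delta,2\Delta]$ is thus at most
\[
1+\frac{81}2\Delta\bigg(\frac{\bar T}{k\,G(\Delta)^2}+\frac{\sqrt{L_H}}{G(\Delta)^{3/2}}\bigg).
\]
Sum this over $\Delta=2^i\eps<\Delta_0$ with $i\ge0$, using $\Delta_0\le DG_0$ in the first case and $\Delta_0\le2G_0^2/\mu$ in the second. The number of steady steps then obeys the two claimed bounds.

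If the gap still exceeds $\eps$ after $n_1$ steady steps and $n_2$ other steps, then $G(\eps)\le(3/2)^{n_1}3^{-n_2}G_0$. Hence $n_2\le n_1+\log_3(G_0/G(\eps))$, which completes the proof.
\end{proof}

\section{Detailed implementation of thinning}\label{sec:detail}

\begin{algorithm}[H]
\small
\caption{Recursive thinning}
\begin{algorithmic}[1]
\State \textbf{Input:} entry access to a PSD matrix $\A\in\R^{d\times d}$; rank parameter $k$
\State $S\gets\{1,\dots,d\}$; \ $w_i\gets1$ for all $i$; \ $\rho\gets0$; \ $j\gets0$
\While{$|S|>Mk$}
\State compute $b_j,\eps_j$ from \eqref{eq:schedule} and split $S$ into blocks with sizes in $[b_j,2b_j)$
\For{each block $B$}
\State read $\A_{B,B}$ and diagonalize $\mathbf G=(\sqrt{w_iw_{i'}}\,\A_{ii'})_{i,i'\in B}$
\State $\tau\gets T_k(\mathbf G)/k$; \ $\rho\gets\rho+2\eps_j\tau$
\State form $(\bu_i)_{i\in B}$ by \eqref{eq:whiten} and obtain $x$ from Algorithm \ref{alg:sign} with $r=2k$
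\State $w_i\gets(1+x_i)w_i$ for $i\in B$
\EndFor
\State $S\gets\{i\in S:w_i>0\}$; \ $j\gets j+1$
\EndWhile
\State read $\A_{:,S}$ and compute $\mathbf F$ with $\mathbf F\mathbf F^\top=\A\langle S\rangle$
\State \textbf{output} $S$, $\mathbf F$, $\rho$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\small
\caption{Partial signing}\label{alg:sign}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bu_1,\dots,\bu_b$ and $r$, with $\eta,\ell,\delta$ as in Lemma \ref{lem:sign} and its proof
\State \textbf{if} all $\bu_i=0$ \textbf{then output} $(-1,\dots,-1)$
\State $x\gets0$; \ $\X\gets0$; \ $z\gets\eta$
\For{$t=1,\dots,\lceil b/2\rceil$}
\State choose the first index $i$ that minimizes \eqref{eq:score} among those with $x_i=0$
\State $x_i\gets-1$ if $\bu_i^\top(\bR_+^7-\bR_-^7)\bu_i\ge0$, and $x_i\gets1$ otherwise
\State $\X\gets\X+x_i\bu_i\bu_i^\top$ \Comment{rank-one updates of $\bR_\pm$ and the scores}
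\State \textbf{if} $\ell$ divides $t$ \textbf{then} $z\gets z+\delta$ \Comment{recompute $\bR_\pm$ and the scores}
\EndFor
\State \textbf{output} $x$ if $\sum_ix_i\le0$, and $-x$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{remark}[Smaller factors]
The factor passed to the Newton step can be truncated to $2k$ columns. The matrix $\llbracket\A\langle S\rangle\rrbracket_{2k}$ has the computable error bound $\rho+\sigma_{2k+1}(\A\langle S\rangle)\le2T_k(\A)/k$.
\end{remark}

\begin{remark}[Constants and measured certificates]
Our value of $M$ is far too large for computation, and we have not studied rounding errors or run experiments. The validity of the certificate, however, does not depend on these constants or on the signing rule. Take any blocks, any numbers $\eps_j\in(0,1)$, and any rule for choosing new nonnegative weights. If a block at level $j$ changes from $\mathbf Y$ to $\tilde{\mathbf Y}$, its Gram matrix determines the least $\kappa\ge0$ with $\tilde{\mathbf Y}\succeq(1-\eps_j)\mathbf Y-\kappa\I$. By the argument for Theorem \ref{thm:main}, the sum of all these numbers $\kappa$, divided by $\prod_j(1-\eps_j)$, is an upper bound on $\|\A-\A\langle S\rangle\|_2$. Our constants are needed only to prove that the bound is small on every input.
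\end{remark}

\end{document}
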